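\documentclass[10pt]{article}
\usepackage[a4paper, margin=2cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Os}{O^{*}}
\renewcommand{\tilde}{\widetilde}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Streaming Tensor Train Approximation with Outliers, without Incoherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Changing $s$ entries of a tensor can raise its tensor train (TT) ranks from $r$ to $r+s$, and the sketches used in streaming TT approximation then grow quadratically in $s$. We show that nearly linear growth suffices, with no assumption on incoherence or on the positions and magnitudes of the outliers. Our benchmark is the class of order-$d$ tensors, with mode sizes at most $n$, whose unfoldings have rank at most $r$ once $s$ rows are deleted. It contains sums of a TT and a sparse tensor, as well as signals that are sparse in an unknown wavelet basis with short filters. For any fixed input, a one-pass linear sketch of size $\Os(nr(r+s))$ yields, with probability $1-\delta$ and in $\Os(nr^2(r+s))$ arithmetic operations, an approximation whose Frobenius error is within a factor $1+\varepsilon$ of the best in this class. Here $\Os$ hides factors polynomial in $d$, $1/\varepsilon$ and $\log(nrs/\delta)$. The output belongs to the same class, with $r$ and $s$ enlarged by such factors; it is not split into a TT and a sparse tensor. For $d\ge 2\lceil\log_n(r+s)\rceil+1$, the sketch size is optimal for this class up to the hidden factors. For sums of a TT and a sparse tensor we give a second sketch, of size $\Os((n+s)r^2)$, with the same accuracy and polynomial-time assembly. It covers low-rank plus sparse matrices as the case $d=2$.
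\end{abstract}

\section{Introduction}

This work is about compressing, in a single pass, a tensor $\mc T\in\R^{n_1\times\cdots\times n_d}$ that is close to the tensor train (TT) format~\cite{Ose11} except at a limited number of unknown places. The basic example is
\begin{equation}\label{eq:model}
 \mc T=\mc L+\mc S+\mc E,
\end{equation}
where $\mc L$ has TT ranks at most $r$, the tensor $\mc S$ has at most $s$ nonzero entries, and $\mc E$ is small. Corrupted data, point singularities and jumps are typical sources of such local defects. They take little space to describe, but each of them can add to the TT ranks.

The streaming TT approximation (STTA) of Kressner, Vandereycken and Voorhaar~\cite{KVV} accesses $\mc T$ only through two-sided linear sketches of its unfoldings. Its authors emphasize that this allows one to compress sums of differently structured tensors, and they test the method on the sum of a TT and a sparse tensor. The structure speeds up the sketching, but the assembly makes no use of it. To reach an error of order $\|\mc E\|_F$ in~\eqref{eq:model}, STTA must in general work with rank $r+s$, and so it stores at least about $n(r+s)^2$ numbers, where $n=\max_\mu n_\mu$. Other work on randomized TT approximation covers tree networks~\cite{BV}, structured sketches~\cite{AlDaas,CDF} and error factors $1+\varepsilon$ at enlarged rank~\cite{MWZ}. These results also measure complexity by rank alone, and they inherit the quadratic dependence on $s$.

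For matrices, \eqref{eq:model} is the model of robust principal component analysis~\cite{CLMW}. There are efficient methods for recovery from few linear measurements~\cite{WGMM,TV}, for locating outlying columns from a sketch~\cite{LH}, and for tensors in the Tucker format~\cite{CLX}. Their guarantees require the low-rank part to be \emph{incoherent}, that is, spread out over many entries. Without such an assumption, $\mc L$ and $\mc S$ can be arbitrarily large and nearly cancel, and the set of their sums is not even closed~\cite{TTV}. The largest entries of $\mc T$ then need not be outliers, and its dominant singular vectors need not describe $\mc L$. Approximation algorithms without incoherence are known for matrices that are available in full~\cite{BKW,BK}. The robust TT recovery of~\cite{QZ} concerns a different problem, in which the measurements are corrupted.

We show that incoherence is not needed to approximate $\mc T$ from a sketch of size nearly linear in $s$. We work with the class $\mc M(r,s)$ of tensors whose unfoldings have rank at most $r$ after the deletion of at most $s$ rows. It contains every sum $\mc L+\mc S$ as above. For any fixed $\mc T$, our main result (Theorem~\ref{thm:main}) gives an approximation with
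\[
 \|\mc T-\tilde{\mc T}\|_F\le(1+\varepsilon)\min_{\mc A\in\mc M(r,s)}\|\mc T-\mc A\|_F
\]
with probability $1-\delta$, from a linear sketch of size $\Os(nr(r+s))$. The symbol $\Os$ hides factors polynomial in $d$, $1/\varepsilon$ and $\log(nrs/\delta)$. The storage for the random matrices and the time for the assembly are also nearly linear in $s$. The output lies in $\mc M(\Os(r),\Os(s))$ and has $\Os(nr(r+s))$ parameters. If $d\ge2\lceil\log_n(r+s)\rceil+1$ and all modes have size $n$, then no linear sketch with fewer than $nr(r+s)$ entries attains any finite error factor for this class.

The class $\mc M(r,s)$ covers much more than isolated outliers. Consider a signal of length $N=2^d$ and all periodic wavelet systems with filters of length $\ell$. One sketch of size $s\ell^2\operatorname{poly}(\log(N/\delta),1/\varepsilon)$ suffices to compete with the best $s$-term approximation in the best of these systems, which the algorithm is not told (Corollary~\ref{cor:wavelet}). For a known basis, guarantees of this type are classical~\cite{GGIKMS,GLPS}. Recovery in an unknown basis is called blind compressed sensing~\cite{GE}, and is usually studied for a collection of signals.

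When the modes are large, the product $ns$ is too much to pay for $s$ isolated outliers. For the model~\eqref{eq:model}, Theorem~\ref{thm:large} attains the factor $1+\varepsilon$ from a sketch of size $\Os((n+s)r^2)$. The output is then a TT with sparse cores. The assembly time and the storage for the random matrices are polynomial, but no longer nearly linear. We do not know of an earlier polynomial-time guarantee with this sketch size and without incoherence, even for matrices.

Both algorithms approximate the sum in~\eqref{eq:model}. They do not try to identify $\mc L$ and $\mc S$, which in this generality are not determined by $\mc T$.

The main algorithm keeps the form of the sketches $\Psi_\mu$ of~\cite{KVV}, but only the left sketch dimension grows with $s$. At each mode it learns a subspace from random combinations of a small fraction of the rows. Such a subspace can miss some rows, whether they are outliers or coherent rows of $\mc L$. We prove that it misses only $O(s)$ of them in any significant way, and these can be located and stored. The analysis combines a leave-one-out argument, in the spirit of~\cite{CLMMPS,CMM}, with standard tools from sparse recovery~\cite{CCF,ADI,GLPS}. The result is a sparse expansion in a basis generated by TT cores. Such bases were introduced by Oseledets and Tyrtyshnikov~\cite{OT}.

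\subsection{Notation and preliminaries}

Throughout, $r,s\ge1$, $n_\mu\ge2$, $0<\varepsilon\le1$ and $0<\delta\le1/2$. We work in exact real arithmetic and charge the usual costs for QR and singular value decompositions. The letter $C$ denotes a sufficiently large absolute constant, which may differ between statements. Matrices with no columns are allowed. Inputs are always independent of the random matrices that sketch them.

Multi-indices are ordered lexicographically. The unfolding $\mc T^{\le\mu}$ is the $(n_1\cdots n_\mu)\times(n_{\mu+1}\cdots n_d)$ matrix containing the entries of $\mc T$. Its rows are indexed by the \emph{prefixes} $p=(i_1,\dots,i_\mu)$. The TT ranks of $\mc T$ are the ranks of these unfoldings.

\begin{definition}\label{def:class}
A tensor $\mc A$ belongs to $\mc M(r,s)$ if, for each $\mu=1,\dots,d-1$, one can delete at most $s$ rows of $\mc A^{\le\mu}$ so that the remaining matrix has rank at most $r$.
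\end{definition}

Equivalently, each unfolding is the sum of a matrix of rank at most $r$ and a matrix with at most $s$ nonzero rows. It follows that $\mc M(r,s)+\mc M(r',s')\subseteq\mc M(r+r',s+s')$, and that $\mc L+\mc S\in\mc M(r,s)$ in~\eqref{eq:model}. The class is a finite union of closed sets, so best approximations from it exist.

We will use the Eckart--Young theorem in the following form. If $\Delta=L+E$ with $\rank L\le r$, then
\begin{equation}\label{eq:EY}
 \|\Delta\|_F^2\le\|E\|_F^2+\sum_{i\le r}\sigma_i(\Delta)^2 .
\end{equation}
We will also use the Paley--Zygmund inequality $\Pr(\xi\ge\frac12\E\xi)\ge\frac14(\E\xi)^2/\E\xi^2$ for a nonnegative random variable $\xi$ with $0<\E\xi^2<\infty$.

\section{Randomized low-rank approximation with exceptional rows}\label{sec:matrix}

We first collect some properties of structured dimension reduction matrices (DRMs). We then solve the matrix problem that arises at each mode of the tensor.

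\subsection{TT DRMs}

A \emph{TT DRM} of width $m$ on $k\ge1$ modes is the matrix $Z=Z_k\in\R^{(n_1\cdots n_k)\times m}$ defined by
\[
 Z_0=1,\qquad Z_j=(Z_{j-1}\otimes I_{n_j})G_j ,
\]
where the $G_j$ are independent, have $m$ columns, and have i.i.d.\ $\mathrm N(0,1/m)$ entries~\cite{AlDaas,KVV}. A right TT DRM is defined in the same way with the order of the modes reversed. Estimates of the following kind are known~\cite{Ahle,CDF}; we include a short proof.

\begin{lemma}\label{lem:drm}
Let $Z$ be a left or right TT DRM of width $m$ on $k$ modes, let $A,B$ be fixed matrices, and let $0<\theta\le1$.
\begin{enumerate}
\item[(a)] If $m\ge Ck\theta^{-2}\log(1/\delta)$, then $\|A^\top(ZZ^\top-I)B\|_F\le\theta\|A\|_F\|B\|_F$ with probability at least $1-\delta$.
\item[(b)] If $m\ge Ck(q+\log(1/\delta))$, then with probability at least $1-\delta$ all $x$ in a fixed $q$-dimensional subspace satisfy $\frac12\|x\|^2\le\|Z^\top x\|^2\le\frac32\|x\|^2$.
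\item[(c)] If $m\ge2k$ and $z=\sqrt m\,Z[:,1]$, then $\E\|A^\top z\|^2=\|A\|_F^2$ and $\Pr(\|A^\top z\|^2\ge\frac12\|A\|_F^2)\ge\frac1{36}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a unit vector $x$ and let $\zeta=\|Z^\top x\|^2$. Apply $G_1^\top,\dots,G_k^\top$ one after another. Conditionally on the preceding steps, each step multiplies the squared norm by a convex combination of variables distributed as $\chi_m^2/m$. For an integer $1\le t\le m/4$, the moments of order $t$ and $-t$ of $\chi^2_m/m$ are $\prod_{i=0}^{t-1}(1+2i/m)$ and $\prod_{i=1}^t(1-2i/m)^{-1}$. Jensen's inequality therefore gives
\[
 \E\zeta=1,\qquad \E\zeta^2\le(1+2/m)^k,\qquad \E\zeta^{\pm t}\le\exp(4kt^2/m).
\]
Let $u\ge2$ and $m\ge256uk$, and put $t=\lceil\sqrt{um/k}\,\rceil$, so that $u\le t\le m/8$. With $w=\log\zeta$ we have
\[
 |\zeta-1|^u\le|w|^ue^{u|w|}\le(u/t)^ue^{2t|w|},\qquad \E e^{2t|w|}\le2e^{16kt^2/m}\le2e^{64u}.
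\]
Hence $\|\zeta-1\|_{L^u}\le C\sqrt{uk/m}$. By polarization, the same bound holds for $x^\top(ZZ^\top-I)y$ with unit vectors $x,y$. The triangle inequality in $L^{u/2}$, applied to the sum of the squared entries, bounds the $L^u$ norm of $\|A^\top(ZZ^\top-I)B\|_F$ by $C\sqrt{uk/m}\,\|A\|_F\|B\|_F$. Markov's inequality with $u=2+\log(1/\delta)$ proves (a).

For (b), apply (a) with $\theta=1/4$ to the at most $9^q$ points of a $1/4$-net of the unit sphere of the subspace.

For (c), note that $z^\top x$ is a centered Gaussian variable conditionally on $G_1,\dots,G_{k-1}$. The moment bounds above give $\E(z^\top x)^2=1$ and $\E(z^\top x)^4\le3(1+2/m)^{k-1}\le9$. Summing over the columns of $A$, and using the triangle inequality in $L^2$, gives $\E\|A^\top z\|^2=\|A\|_F^2$ and $\E\|A^\top z\|^4\le9\|A\|_F^4$. Now apply the Paley--Zygmund inequality.
\end{proof}

The next lemma is the usual bound for sketched least-squares problems~\cite{Sarlos}.

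\begin{lemma}\label{lem:ls}
Let $A$ be fixed, let $V$ be fixed with at most $q$ orthonormal columns, and let $0<\eta\le1$. If $Z$ is a TT DRM on $k$ modes of width $m\ge Ckq\eta^{-2}\log(1/\delta)$, then with probability at least $1-\delta$,
\[
 \|AZ(V^\top Z)^\dagger-AV\|_F\le\eta\,\|A(I-VV^\top)\|_F .
\]
\end{lemma}

\begin{proof}
Let $A_\perp=A(I-VV^\top)$. By Lemma~\ref{lem:drm}(b), $V^\top ZZ^\top V\succeq\frac12I$ with probability at least $1-\delta/2$. Since $A_\perp V=0$, the matrix on the left then equals $A_\perp(ZZ^\top-I)V(V^\top ZZ^\top V)^{-1}$. Apply Lemma~\ref{lem:drm}(a) with $\theta=\eta/(2\sqrt q)$ and failure probability $\delta/2$.
\end{proof}

\subsection{A one-sided sketch}\label{sec:onesided}

Let $B$ be a matrix whose rows are indexed by the prefixes of length $k$, where $1\le k<d$. It may have exponentially many rows. From a sketch $Y^\top B$, we want to find a subspace that accounts for most rows, together with corrections for the others.

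We encode each index of a prefix in binary, which turns $p$ into a string of $b\le d\lceil\log_2n\rceil$ bits $p_1,\dots,p_b$. For a power of two $K$, a \emph{hash with $K$ values} is a uniformly random affine map $h\colon\mathbb F_2^b\to\mathbb F_2^{\log_2K}$. Its values are uniform and pairwise independent. A \emph{sign} is a function $\omega(p)=(-1)^{h'(p)}$, where $h'$ is a hash with two values.

Fix $0<\eta\le1$ and let $c_0=2600$. In this section, $\Os$ refers to $1/\eta$ in place of $1/\varepsilon$. Let $K_1,K_2,K_3$ be the smallest powers of two with
\[
 K_1\ge c_0s,\qquad K_2\ge768\,c_0bK_1/\eta^2,\qquad K_3\ge1152\,c_0M/\eta^2,
 \qquad\text{where } M=K_2\lceil\log_2(6K_2/\delta)\rceil .
\]

\begin{definition}[Outlier DRM]\label{def:Y}
An \emph{outlier DRM} $Y$ with parameters $(r,s,\eta,\delta)$ has the following columns, viewed as functions of $p$. All hashes, signs and TT DRMs below are independent.
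\begin{enumerate}
\item \emph{Probes.} There are $\lceil\log_2(3/\delta)\rceil$ batches of $c_0r$ columns $y(p)=\mathbf 1[h(p)=0]\,z(p)$. Each probe has its own hash $h$ with $K_1$ values and its own vector $z$ as in Lemma~\ref{lem:drm}(c), with width $2d$.
\item \emph{Search tables.} There are $\lceil\log_2(6K_2/\delta)\rceil$ tables. Each has a hash $h$ with $K_2$ values and a sign $\omega$, and consists of the columns $y_{a,j,v}(p)=\omega(p)\mathbf 1[h(p)=a,\ p_j=v]$ for all values $a$, all $j\le b$ and $v\in\{0,1\}$.
\item \emph{Estimation tables.} There are $\lceil8\log(6M/\delta)\rceil$ tables. Each has a hash $h$ with $K_3$ values and a sign $\omega$, and consists of the columns $y_a(p)=\omega(p)\mathbf 1[h(p)=a]$.
\item A TT DRM $Z$ of width $\lceil Cdr\eta^{-4}\log(1/\delta)\rceil$.
\end{enumerate}
\end{definition}

The matrix $Y$ has $\Os(r+s)$ columns. We write $R=O(dr\eta^{-4}\log(1/\delta))$ for the number of probes plus the width of $Z$, and note that $M=\Os(s)$. None of these numbers depends on the number of columns of $B$. Algorithm~\ref{alg:split} processes the sketch. The matrices $F$ and $G$ in it are never formed, since their sketches follow from $Y^\top B$ by linearity.

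\begin{algorithm}
\caption{\texttt{split}}\label{alg:split}
\begin{algorithmic}[1]
\REQUIRE An outlier DRM $Y$ and the sketch $Y^\top B$.
\ENSURE $Q$ with at most $R$ orthonormal columns; $W$ with at most $M$ nonzero rows and $WQ=0$.
\STATE Let $Q_1$ be an orthonormal basis for the span of all $B^\top y$, where $y$ is a probe. Put $F=B(I-Q_1Q_1^\top)$.
\STATE For each search table and each value $a$, form the string whose $j$th bit is a maximizer $v$ of $\|y_{a,j,v}^\top F\|$. Let $\Lambda$ be the set of those strings that encode a prefix.
\FOR{$p\in\Lambda$}
\STATE Each estimation table gives the estimate $\omega(p)\,y_{h(p)}^\top F$ of the row $F[p,:]$.
\STATE Among the balls that are centered at an estimate and contain more than half of the estimates, take a smallest one. Let $W_1[p,:]$ be its center.
\ENDFOR
\STATE Let the other rows of $W_1$ be zero, and put $G=F-W_1$.
\STATE Let $Q$ be an orthonormal basis for the range of $[\,Q_1\ \ G^\top Z\,]$, and put $W=W_1(I-QQ^\top)$.
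\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:split}
Let $B=L+S+E$ be fixed, where $\rank L\le r$ and $S$ has at most $s$ nonzero rows. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:split} and the projector $P=I-QQ^\top$ satisfy
\begin{equation}\label{eq:split}
 \|BP-W\|_F\le\|EP\|_F+\eta\|E\|_F .
\end{equation}
\end{proposition}

The leading term in~\eqref{eq:split} is the part of $E$ that the projection discards. This will let us charge each part of the noise to only one mode of the tensor.

\begin{proof}
Fix any $\beta>\|E\|_F$. We show that $\|BP-W\|_F^2\le\|EP\|_F^2+\eta^2\beta^2$ with probability at least $1-\delta$. The algorithm does not depend on $\beta$, so letting $\beta$ decrease to $\|E\|_F$ then proves the claim, also for $E=0$. Put $\lambda=c_0\beta^2/K_1$ and $\gamma^2=4c_0\beta^2$.

\emph{Step 1: the probes leave few large rows.} We claim that, with probability at least $1-\delta/3$, there is a set $H$ of rows with
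\begin{equation}\label{eq:H}
 |H|\le2K_1,\qquad\sum_{p\notin H}\|F[p,:]\|^2\le\gamma^2 .
\end{equation}
Additional probes can only decrease the row norms of $F$. Since the batches are independent, it suffices to prove~\eqref{eq:H} with probability $1/2$ when $F$ is defined by a single batch $y_1,\dots,y_g$, where $g=c_0r$.

Draw one more independent probe $y_0$. Let $v_j=B^\top y_j$ and $A=[v_0\ \cdots\ v_g]$, and let $\rho_j$ be the distance from $v_j$ to the span of the other columns of $A$. The number $u_j=v_j^\top(AA^\top-v_jv_j^\top+\lambda I)^{-1}v_j$ is at least $\rho_j^2/\lambda$. The Sherman--Morrison formula gives $v_j^\top(AA^\top+\lambda I)^{-1}v_j=u_j/(1+u_j)$. Summing over $j$, we obtain
\[
 \sum_{j=0}^g\frac{\rho_j^2}{\lambda+\rho_j^2}
 \le\sum_i\frac{\sigma_i(A)^2}{\lambda+\sigma_i(A)^2}
 \le r+\#\{j:S^\top y_j\ne0\}+\frac1\lambda\sum_{j=0}^g\|E^\top y_j\|^2 .
\]
For the second inequality, note that the vectors $(L+S)^\top y_j$ span a space of dimension at most $r+\#\{j:S^\top y_j\ne0\}$. We bound that many leading terms by one, and the others by the Eckart--Young theorem.

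Now $\Pr(S^\top y_j\ne0)\le s/K_1$, and $\E\|E^\top y_j\|^2=\|E\|_F^2/K_1$ by Lemma~\ref{lem:drm}(c). The $\rho_j$ have the same distribution, so
\begin{equation}\label{eq:loo}
 \Pr(\rho_0^2\ge\lambda)\le2\,\E\frac{\rho_0^2}{\lambda+\rho_0^2}
 \le2\Big(\frac r{g+1}+\frac s{K_1}+\frac{\beta^2}{\lambda K_1}\Big)\le\frac6{c_0}.
\end{equation}

Next we bound the same probability from below, using $\rho_0=\|F^\top y_0\|$. Condition on $y_1,\dots,y_g$, let $c_p=\min\{1,\|F[p,:]\|^2/(2\lambda)\}$, and suppose that $\sum_pc_p\ge2K_1$. Let $h$ be the hash of $y_0$ and put $\xi=\sum_pc_p\mathbf 1[h(p)=0]$. Then $\E\xi\ge2$, and pairwise independence gives $\E\xi^2\le(\E\xi)^2+\E\xi\le\frac32(\E\xi)^2$. By the Paley--Zygmund inequality, $\xi\ge1$ with probability at least $1/6$. In that case the rows of $F$ selected by $h$ have total squared norm at least $2\lambda$, and Lemma~\ref{lem:drm}(c) gives $\rho_0^2\ge\lambda$ with probability at least $1/36$. Comparing with~\eqref{eq:loo} yields
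\[
 \Pr\Big(\sum_pc_p\ge2K_1\Big)\le216\cdot\frac6{c_0}<\frac12 .
\]
If $\sum_pc_p<2K_1$, then $H=\{p:c_p=1\}$ satisfies~\eqref{eq:H}, because $4\lambda K_1=\gamma^2$. This proves the claim. From now on we condition on all probes and assume~\eqref{eq:H}.

\emph{Step 2: the tables recover the large rows.} Let $\tau=4\gamma\sqrt{b/K_2}$. Fix a row $p$ with $\|F[p,:]\|>\tau$ and one search table, and let $a=h(p)$. The probability that another row of $H$ has hash value $a$ is at most $|H|/K_2\le1/4$. Consider the contributions of the rows outside $H\cup\{p\}$ to the $2b$ vectors $y_{a,j,v}^\top F$. By pairwise independence, the sum of their squared norms has expectation at most $b\gamma^2/K_2=\tau^2/16$. With probability at least $3/4$, each contribution therefore has norm at most $\tau/2$. Hence, with probability at least $1/2$, every bit of $p$ is read correctly.

At most $|H|+\gamma^2/\tau^2\le K_2$ rows have norm above $\tau$. By the choice of the number of search tables, $\Lambda$ contains all of them with probability at least $1-\delta/6$. In any case $|\Lambda|\le M$.

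Condition on $\Lambda$, and fix $p\in\Lambda$ and one estimation table. A collision with another row of $H$ has probability at most $|H|/K_3\le1/8$. The rows outside $H\cup\{p\}$ contribute an error of mean square at most $\gamma^2/K_3$. With probability at least $3/4$, the estimate is thus within $\tau'=\gamma\sqrt{8/K_3}$ of $F[p,:]$; call it good in that case. By Hoeffding's inequality, with probability at least $1-\delta/6$, more than half of the estimates are good for every $p\in\Lambda$. The ball selected by the algorithm then has radius at most $2\tau'$ and contains a good estimate. This gives $\|G[p,:]\|\le3\tau'$ for $p\in\Lambda$.

Let $J$ be the union of $\Lambda$, $H$ and the set of nonzero rows of $S$. Each of the at most $3K_1$ rows in $J\setminus\Lambda$ has norm at most $\tau$ in $G$. Writing $G_J$ for the submatrix with rows in $J$, the choice of $K_2$ and $K_3$ gives
\begin{equation}\label{eq:GJ}
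 \|G_J\|_F^2\le3K_1\tau^2+9M\tau'^2\le\tfrac12\eta^2\beta^2,
 \qquad\|G\|_F^2\le\gamma^2+\tfrac12\eta^2\beta^2\le5c_0\beta^2 .
\end{equation}

\emph{Step 3: the TT DRM removes the remaining low-rank part.} The range of $Q$ contains that of $Q_1$, so $BP-W=GP$. It also contains the range of $G^\top Z$, so $Z^\top GP=0$ and
\[
 (GP)^\top(GP)=PG^\top(I-ZZ^\top)GP .
\]
The matrix $G$ is independent of $Z$. By Lemma~\ref{lem:drm}(a) with $\theta=\eta^2/(10c_0\sqrt r)$, we have with probability at least $1-\delta/3$ that
\[
 \sum_{i\le r}\sigma_i(GP)^2\le\sqrt r\,\|(GP)^\top(GP)\|_F\le\sqrt r\,\theta\,\|G\|_F^2\le\tfrac12\eta^2\beta^2 .
\]
Outside $J$, both $S$ and $W_1$ vanish, so $G_{J^c}P=L_{J^c}P+E_{J^c}P$. Deleting rows does not increase singular values, and~\eqref{eq:EY} gives $\|G_{J^c}P\|_F^2\le\|EP\|_F^2+\frac12\eta^2\beta^2$. Adding the first bound in~\eqref{eq:GJ} completes the proof.
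\end{proof}

\section{Streaming TT approximation with outliers}\label{sec:main}

We now turn to a tensor $\mc T$. Put $\eta=\varepsilon/(8d)$ and $\delta'=\delta/(2d)$. For $1\le\mu\le d-1$, draw the following independent matrices:
\begin{itemize}
\item an outlier DRM $Y_\mu$ with parameters $(r,s,\eta,\delta')$ on the modes $1,\dots,\mu$;
\item a right TT DRM $X_\mu$ of width $\lceil CdR\eta^{-2}\log(1/\delta')\rceil$ on the modes $\mu+1,\dots,d$.
\end{itemize}
From here on, $R$ and $M$ denote the largest values of the quantities of Section~\ref{sec:onesided} over all $\mu$. Thus
\[
 R=O\big(d^5\varepsilon^{-4}r\log(d/\delta)\big),\qquad M=\Os(s).
\]
With $Y_0=X_d=1$, the sketches are
\begin{equation}\label{eq:Psi}
 \Psi_\mu(\mc T)=(Y_{\mu-1}^\top\otimes I_{n_\mu})\,\mc T^{\le\mu}X_\mu,\qquad\mu=1,\dots,d .
\end{equation}
They are linear in $\mc T$, so they can be accumulated in one pass and added across machines. Since $Y_\mu$ has $\Os(r+s)$ columns and $X_\mu$ has $\Os(r)$ columns, they have $\Os(nr(r+s))$ entries in total.

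The assembly runs from right to left. It builds matrices with orthonormal columns,
\begin{equation}\label{eq:nested}
 V_d=1,\qquad V_{\mu-1}=(I_{n_\mu}\otimes V_\mu)Q_\mu ,
\end{equation}
which are stored through the TT cores $Q_\mu$. It also builds matrices $W_\mu$ with at most $M$ nonzero rows. The approximation is
\begin{equation}\label{eq:output}
 \tilde{\mc T}=\mc W_1+\dots+\mc W_d,\qquad\mc W_\mu^{\le\mu-1}=W_\mu(I_{n_\mu}\otimes V_\mu)^\top ,
\end{equation}
where the unfolding with index $0$ is a single row. The term $\mc W_1$ is an ordinary TT and $\mc W_d$ is a sparse tensor. Each term in between corrects at most $M$ slices, and reuses the cores to its right.

If the rows of a matrix $A$ are indexed by pairs $(p,i_\mu)$, we write $\operatorname{fold}(A)$ for the matrix obtained by moving $i_\mu$ to the front of the column index. Then
\[
 \operatorname{fold}(\mc T^{\le\mu}V)=\mc T^{\le\mu-1}(I_{n_\mu}\otimes V),\qquad
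 \operatorname{fold}\big((Y^\top\otimes I_{n_\mu})A\big)=Y^\top\operatorname{fold}(A).
\]

\begin{algorithm}
\caption{\texttt{assemble}}\label{alg:assemble}
\begin{algorithmic}[1]
\REQUIRE The DRMs and the sketches $\Psi_1(\mc T),\dots,\Psi_d(\mc T)$.
\ENSURE Cores $Q_2,\dots,Q_d$ and corrections $W_1,\dots,W_d$, which define $\tilde{\mc T}$ by \eqref{eq:nested} and \eqref{eq:output}.
\FOR{$\mu=d$ down to $1$}
\STATE $\Phi\leftarrow\Psi_\mu(\mc T)-\Psi_\mu(\mc W_{\mu+1}+\dots+\mc W_d)$ \hfill // Remove the known corrections
\STATE $\Phi\leftarrow\operatorname{fold}\big(\Phi\,(V_\mu^\top X_\mu)^\dagger\big)$ \hfill // Pass to coordinates in $V_\mu$
\IF{$\mu>1$}
\STATE $(Q_\mu,W_\mu)\leftarrow\mathtt{split}(Y_{\mu-1},\Phi)$
\ELSE
\STATE $W_1\leftarrow\Phi$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Line 2 is what allows the width of $X_\mu$ to be independent of $s$. The error of the least-squares step in line 3 is proportional to the part of the tensor that lies outside the range of $V_\mu$. The outliers could make this part arbitrarily large, but their contribution to it has already been found and subtracted.

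\subsection{Error analysis}

The following lemma accounts for the error of one step.

\begin{lemma}\label{lem:step}
Let $P$ be an orthogonal projector, $a\ge0$ and $0<\eta\le1$. Suppose that $\|N\|_F\le\eta a$ and
\[
 \|(B+N)P-W\|_F\le\|(E+N)P\|_F+\eta\|E+N\|_F .
\]
Then $a^2+\|BP-W\|_F^2+\|E(I-P)\|_F^2\le(1+4\eta)^2\,(a^2+\|E\|_F^2)$.
\end{lemma}

\begin{proof}
Let $f=(a^2+\|E\|_F^2)^{1/2}$. The triangle inequality gives
\[
 \|BP-W\|_F\le\|EP\|_F+(2+\eta)\|N\|_F+\eta\|E\|_F\le\|EP\|_F+4\eta f .
\]
Square this inequality, and use $\|EP\|_F\le f$ and $\|EP\|_F^2+\|E(I-P)\|_F^2=\|E\|_F^2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\mc T\in\R^{n_1\times\cdots\times n_d}$ be any fixed tensor. From the $\Os(nr(r+s))$ entries of the sketches~\eqref{eq:Psi}, Algorithm~\ref{alg:assemble} computes a tensor $\tilde{\mc T}\in\mc M(R,dM)$ with $\Os(nr(r+s))$ parameters. With probability at least $1-\delta$,
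\[
 \|\mc T-\tilde{\mc T}\|_F\le(1+\varepsilon)\min_{\mc A\in\mc M(r,s)}\|\mc T-\mc A\|_F .
\]
On this event, $\|\mc T-\tilde{\mc T}\|_F\le(1+\varepsilon)\|\mc T-\mc L-\mc S\|_F$ for all $\mc L$ with TT ranks at most $r$ and all $\mc S$ with at most $s$ nonzero entries.
\end{theorem}

\begin{proof}
Each $Q_\mu$ has at most $nR^2$ entries, and each $W_\mu$ has at most $nRM$ nonzero entries. Consider the $\nu$th unfolding of~\eqref{eq:output}. By~\eqref{eq:nested}, the terms with $\mu\le\nu$ have all their rows in the range of $V_\nu$. Each term with $\mu>\nu$ has at most $M$ nonzero rows. Hence $\tilde{\mc T}\in\mc M(R,dM)$.

For the error bound, write $\mc T=\mc A+\mc E$ with a best approximation $\mc A\in\mc M(r,s)$. Define
\[
 \mc T_\mu=\mc T-\sum_{\nu>\mu}\mc W_\nu,\qquad
 a_\mu=\|\mc T_\mu^{\le\mu}(I-V_\mu V_\mu^\top)\|_F,\qquad
 e_\mu=\|\mc E^{\le\mu}V_\mu\|_F .
\]
Thus $a_\mu$ is the error committed before step $\mu$, and $e_\mu$ measures the noise that is still present. Initially $a_d=0$ and $e_d=\|\mc E\|_F$.

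For $\nu\ge2$ we have $\mc W_\nu^{\le\nu-1}V_{\nu-1}=W_\nu Q_\nu=0$. By~\eqref{eq:nested}, this implies $\mc W_\nu^{\le\mu}V_\mu=0$ for all $\mu<\nu$. The corrections therefore do not change the coordinates in $V_\mu$:
\[
 B:=\operatorname{fold}(\mc T_\mu^{\le\mu}V_\mu)=\mc T^{\le\mu-1}(I\otimes V_\mu).
\]
Define $N$ by $B+N=\operatorname{fold}\big(\mc T_\mu^{\le\mu}X_\mu(V_\mu^\top X_\mu)^\dagger\big)$. The matrix computed in line 3 is exactly $Y_{\mu-1}^\top(B+N)$.

Condition on the steps $d,\dots,\mu+1$. They determine $\mc T_\mu$ and $V_\mu$, and they use neither $X_\mu$ nor $Y_{\mu-1}$. By Lemma~\ref{lem:ls}, $\|N\|_F\le\eta a_\mu$ with probability at least $1-\delta'$. For $\mu=d$ we simply have $N=0$.

Let $\mu\ge2$, and condition also on $X_\mu$. Definition~\ref{def:class} gives $B=L+S+E$, where $\rank L\le r$, the matrix $S$ has at most $s$ nonzero rows, and $E=\mc E^{\le\mu-1}(I\otimes V_\mu)$ has norm $e_\mu$. We apply Proposition~\ref{prop:split} to $B+N=L+S+(E+N)$. With probability at least $1-\delta'$, it supplies the second hypothesis of Lemma~\ref{lem:step}, with $P=I-Q_\mu Q_\mu^\top$ and $W=W_\mu$.

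The component of $\mc T_{\mu-1}^{\le\mu-1}$ whose rows are orthogonal to the range of $I\otimes V_\mu$ has norm $a_\mu$. The remaining component has coordinates $B-W_\mu$. Since $W_\mu P=W_\mu$, we obtain
\[
 a_{\mu-1}^2=a_\mu^2+\|BP-W_\mu\|_F^2,\qquad e_{\mu-1}=\|E(I-P)\|_F .
\]
Lemma~\ref{lem:step} now shows that $a_{\mu-1}^2+e_{\mu-1}^2\le(1+4\eta)^2(a_\mu^2+e_\mu^2)$.

In the last step $W_1=B+N$, so that $\|\mc T-\tilde{\mc T}\|_F^2=a_1^2+\|N\|_F^2\le(1+\eta^2)a_1^2$. The events used above hold together with probability at least $1-2d\delta'=1-\delta$, and then
\[
 \|\mc T-\tilde{\mc T}\|_F\le(1+4\eta)^d\|\mc E\|_F\le e^{\varepsilon/2}\|\mc E\|_F\le(1+\varepsilon)\|\mc E\|_F .\qedhere
\]
\end{proof}

The comparison tensor $\mc A$ is the same in every step, and it is only ever multiplied from the right. Rows are never mixed, so neither its rank nor its number of exceptional rows grows during the sweep. This is why the enlargement from $(r,s)$ to $(R,M)$ is not compounded over the modes.

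\subsection{Optimality of the sketch size}

Any finite error factor requires exact recovery of the tensors in $\mc M(r,s)$. A dimension count then shows that the dependence on $n$, $r$ and $s$ in Theorem~\ref{thm:main} is optimal up to the hidden factors.

\begin{proposition}\label{prop:lower}
Let all modes have size $n$, and let $d\ge2\lceil\log_n(r+s)\rceil+1$. Suppose that a random linear sketch with $m$ entries and a measurable decoder recover each fixed tensor in $\mc M(r,s)$ exactly with positive probability. Then $m\ge nr(r+s)$.
\end{proposition}

\begin{proof}
Let $k=\lceil\log_n(r+s)\rceil$. Choose a set $I$ of $r+s$ prefixes of length $k$, and a set $J$ of $r$ multi-indices for the modes $k+2,\dots,d$. The tensors supported on $I\times\{1,\dots,n\}\times J$ form a subspace of dimension $nr(r+s)$. Their unfoldings have at most $r+s$ nonzero rows for $\mu\le k$, and at most $r$ nonzero columns for $\mu>k$. The subspace is therefore contained in $\mc M(r,s)$.

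Draw a standard Gaussian tensor from this subspace. If $m<nr(r+s)$, its conditional distribution, given the sketching map and the sketch, has no atoms. The decoder thus succeeds with probability zero. By Fubini's theorem, this contradicts the assumption.
\end{proof}

\section{Structured tensors}

\subsection{Cost of sketching and assembly}

The DRMs have exponentially many rows, but none of the computations requires forming them.

\begin{proposition}\label{prop:cost}
The DRMs of Section~\ref{sec:main} can be stored in $\Os(nr^2)$ numbers. Updating the sketches takes $\Os(r^2)$ operations when one entry of $\mc T$ changes, and $\Os(nr(r+s)k^2)$ operations when a TT with ranks at most $k$ is added. Algorithm~\ref{alg:assemble} takes $\Os(nr^2(r+s))$ operations, and one entry of $\tilde{\mc T}$ can be evaluated in $\Os(r^2)$ operations.
\end{proposition}

\begin{proof}
The DRMs consist of $O(d)$ TT DRMs of width $\Os(r)$, together with $\Os(r)$ hashes, signs and TT DRMs of width $2d$. This gives the storage bound. A row of $X_\mu$ or $Y_\mu$ has $\Os(r)$ nonzero entries and can be computed in $\Os(r^2)$ operations. Changing one entry of $\mc T$ adds a multiple of the outer product of two such rows to one slice of each sketch.

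Now consider a TT with cores $C_\mu$ and left interface matrices $C_{\le\mu}$. Its contractions with the TT DRMs of width $\Os(r)$ cost $\Os(nrk(r+k))$, by the sweeps described in~\cite{KVV}. An affine hash is a sum of contributions from the individual indices, while a sign and a condition on one bit are products of such contributions. The sums $\sum_{h(p)=a}\omega(p)C_{\le\mu}[p,:]$, with or without a condition on a bit, can therefore be computed for all $K$ values $a$ in one sweep that keeps a vector for each partial hash value. This costs $\Os(Knk^2)$. For a probe, the same sweep is applied to the entrywise product with $z$, which has ranks at most $2dk$. All $\Os(r)$ probes together cost $\Os(nrsk^2)$. The final products with the cores $C_\mu$ cost $\Os(n(r+s)k(k+r))$.

In the assembly, the partial contractions of all $X_\mu$ with all $V_\nu$, $\nu\ge\mu$, cost $\Os(nr^3)$. With these at hand, each of the at most $dM$ nonzero rows of the corrections is sketched in $\Os(nr^2)$ operations. The rest of the work is dominated by products and orthogonalizations with dimensions $\Os(r+s)$, $\Os(nr)$ and $\Os(r)$. Finally, an entry of~\eqref{eq:output} requires one sweep through the cores and one row lookup in each $W_\mu$.
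\end{proof}

As in STTA, the input may thus be any sum of sparse tensors, TTs and rank-one tensors. The terms of this sum need not have any relation to the decomposition~\eqref{eq:model}.

\subsection{Signals that are sparse in an unknown wavelet basis}

We identify a signal of length $N=2^d$ with a tensor with $d$ modes of size two. The rows of its $\mu$th unfolding are consecutive blocks of $2^{d-\mu}$ samples. For example, a piecewise polynomial of degree less than $r$ with $s$ arbitrary breakpoints belongs to $\mc M(r,s)$: one deletes the blocks that meet more than one piece.

Let $2\le\ell\le N$ and $s\le N$. Denote by $\mc F(\ell,s)$ the set of signals $x_d$ obtained from a scalar $x_0$ by the periodic wavelet synthesis
\[
 x_{j+1}[k]=\sum_{m\in\mathbb Z}f_j[k-2m]\,x_j[m]+\sum_{m\in\mathbb Z}g_j[k-2m]\,w_j[m],\qquad j=0,\dots,d-1 .
\]
Here $x_j$ and $w_j$ have period $2^j$, and at most $s$ of the coefficients $w_j[m]$, $0\le m<2^j$, are nonzero. The filters $f_j,g_j$ are arbitrary real sequences supported in $\{0,\dots,\ell-1\}$. They may depend on the level, and they need not satisfy any orthogonality or stability condition.

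\begin{corollary}\label{cor:wavelet}
There is a random linear sketch of size $s\ell^2\operatorname{poly}(\log(N/\delta),1/\varepsilon)$ with the following property. For any fixed $x\in\R^N$, one can compute from it, in $s\ell^3\operatorname{poly}(\log(N/\delta),1/\varepsilon)$ operations, a signal $\tilde x$ in the form~\eqref{eq:output} such that, with probability at least $1-\delta$,
\[
 \|x-\tilde x\|\le(1+\varepsilon)\inf_{y\in\mc F(\ell,s)}\|x-y\| .
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} and Proposition~\ref{prop:cost}, it suffices to show that $\mc F(\ell,s)\subseteq\mc M(\ell,\ell s)$. Fix $\mu$ and put $q=2^{d-\mu}$. The signal $x_d$ is the sum of a contribution from $x_\mu$ and contributions from the $w_j$ with $j\ge\mu$. The first has the form $\sum_mx_\mu[m]\phi[k-qm]$, with $\phi$ supported in $\{0,\dots,(\ell-1)(q-1)\}$. Each of its blocks is a linear combination of the same $\ell-1$ blocks of $\phi$. A coefficient $w_j[m]$ with $j\ge\mu$ affects a cyclic interval of at most $(\ell-1)q$ samples, and hence at most $\ell$ blocks.
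\end{proof}

Since the parameters of $\mc M(r,s)$ add under sums, the same sketch, with correspondingly larger parameters, handles superpositions of several unknown wavelet systems, piecewise polynomials and a low-rank background.

\section{Large mode sizes}\label{sec:large}

The term $nrs$ in Theorem~\ref{thm:main} is necessary for exceptional rows. For isolated outliers, the dependence on $n$ and $s$ can be made additive. To achieve this, we process the indices one bit at a time, now from left to right.

Pad every mode with zeros until its size is a power of two. This changes neither TT ranks nor sparsity, and discarding the padded entries of an approximation does not increase its error. We obtain a tensor with $D\le d\lceil\log_2n\rceil$ binary modes, whose unfoldings we denote by $\mc T^{[j]}$. The \emph{type} of a binary prefix is the string of its bits that belong to an incomplete original index. It is empty when the prefix ends at the boundary of an original mode. There are at most $n$ types of prefixes of any given length.

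If $\mc L$ has TT ranks at most $r$ in the original modes, the rank of $\mc L^{[j]}$ can be large. However, its rows of any one type form a submatrix of an original unfolding, or a single row. They therefore have rank at most $r$.

In this section we use the parameters
\[
 \eta=\frac{\varepsilon}{8D},\qquad\delta'=\frac{\delta}{2D},\qquad R=\lceil7r/\eta^2\rceil,\qquad t=\lceil7s/\eta^2\rceil,\qquad K=8t+6n .
\]
We take independent left TT DRMs $Y_j$ of width $\lceil CDKR\eta^{-2}\log(1/\delta')\rceil$ and right TT DRMs $X_j$ of width $\lceil CD(R+\log(K/\delta'))\rceil$, with $X_D=1$. The sketches are
\begin{equation}\label{eq:Omega}
 \Omega_j=Y_j^\top\mc T^{[j]}X_j,\qquad j=1,\dots,D .
\end{equation}

Algorithm~\ref{alg:merge} maintains a partition of the prefixes of length $j$ into \emph{cells}, each containing prefixes of a single type. Every cell carries at most $R$ orthonormal vectors supported on it, and all these vectors together form the matrix $U_j$. The cells and $U_j$ are represented implicitly by the history of splits and merges. Compression takes place within small groups of cells, so a narrow $X_j$ suffices. The outliers affect at most $s$ groups, and we can afford to leave $t>s$ groups uncompressed.

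\begin{algorithm}
\caption{\texttt{assemble} for large modes}\label{alg:merge}
\begin{algorithmic}[1]
\REQUIRE The DRMs and the sketches $\Omega_1,\dots,\Omega_D$.
\ENSURE A TT $\tilde{\mc T}$ in the binary modes with sparse cores.
\STATE Start with one cell, containing the empty prefix, and $U_0=1$.
\FOR{$j=1$ to $D$}
\STATE Split each cell into two by appending a bit. Put $U=U_{j-1}\otimes I_2$ and $\Phi=(Y_j^\top U)^\dagger\Omega_j$.
\STATE If $j=D$, return the tensor with $\tilde{\mc T}^{[D]}=U\Phi$.
\STATE By a fixed rule, form groups of four cells of equal type, leaving at most three cells of each type ungrouped.
\STATE For each group $\Gamma$, let $\Phi_\Gamma$ be its block of rows of $\Phi$. Let $Q_\Gamma$ contain $R$ dominant left singular vectors of $\Phi_\Gamma$, or put $Q_\Gamma=I$ if it has at most $R$ rows. Put $P_\Gamma=I-Q_\Gamma Q_\Gamma^\top$ and $\rho_\Gamma=\|P_\Gamma\Phi_\Gamma\|_F$.
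\STATE Leave the $t$ groups with the largest $\rho_\Gamma$ unchanged, or all groups if there are fewer. Merge each other group into one cell, replacing its columns $U_\Gamma$ of $U$ by $U_\Gamma Q_\Gamma$. Call the result $U_j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:large}
Let $\mc T$ be any fixed tensor of order $d\ge2$. The sketches~\eqref{eq:Omega} have $\Os((n+s)r^2)$ entries. Algorithm~\ref{alg:merge} takes a number of operations polynomial in $d,n,r,s,1/\varepsilon$ and $\log(1/\delta)$, and returns a TT in the binary modes whose cores have $\Os((n+s)r^2)$ nonzero entries. With probability at least $1-\delta$,
\[
 \|\mc T-\tilde{\mc T}\|_F\le(1+\varepsilon)\inf_{\mc L,\mc S}\|\mc T-\mc L-\mc S\|_F ,
\]
where $\mc L$ ranges over the tensors with TT ranks at most $r$ in the original modes, and $\mc S$ over those with at most $s$ nonzero entries.
\end{theorem}

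\begin{proof}
The size of the sketches follows from the widths of the DRMs. Suppose that a step starts with at most $K$ cells. After splitting there are at most $2K$ cells and $K/2$ groups. After merging there are at most $K/2+4t+3n=K$ cells. Each core thus consists of at most $2K$ blocks of size at most $R\times R$. The matrix $Y_j^\top U$ is a contraction of two TTs with polynomially bounded ranks, and all other operations involve matrices of polynomial size.

It suffices to prove the error bound for a fixed decomposition $\mc T=\mc L+\mc S+\mc E$. Indeed, the algorithm does not depend on the decomposition, so we can let $\|\mc E\|_F$ decrease to the infimum. Put
\[
 a_j=\|(I-U_jU_j^\top)\mc T^{[j]}\|_F,\qquad e_j=\|U_j^\top\mc E^{[j]}\|_F ,
\]
so that $a_0=0$ and $e_0=\|\mc E\|_F$. Condition on the steps before $j$, and write
\[
 B=U^\top\mc T^{[j]},\qquad E=U^\top\mc E^{[j]},\qquad
 \tilde B=(Y_j^\top U)^\dagger Y_j^\top\mc T^{[j]}=B+N,\qquad\tilde E=E+N .
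\]
Then $\Phi=\tilde BX_j$ and $\|E\|_F=e_{j-1}$. The transposed form of Lemma~\ref{lem:ls} gives $\|N\|_F\le\eta a_{j-1}$ with probability at least $1-\delta'$.

Let $j<D$. Each block $\tilde B_\Gamma$ has at most $4R$ rows and is independent of $X_j$. By Lemma~\ref{lem:drm}(b) and a union bound, with probability at least $1-\delta'$,
\begin{equation}\label{eq:groups}
 \tfrac12\tilde B_\Gamma\tilde B_\Gamma^\top\preceq\Phi_\Gamma\Phi_\Gamma^\top\preceq\tfrac32\tilde B_\Gamma\tilde B_\Gamma^\top\qquad\text{for all groups }\Gamma .
\end{equation}

Call a group \emph{clean} if none of its cells contains the index of a nonzero row of $\mc S^{[j]}$. The cells are disjoint, so at most $s$ groups are not clean. For a clean group, $\tilde B_\Gamma-\tilde E_\Gamma=U_\Gamma^\top\mc L^{[j]}$ combines rows of a single type, and so it has rank at most $r$. Thus $\sum_{i>r}\sigma_i(\tilde B_\Gamma)^2\le\|\tilde E_\Gamma\|_F^2$, and~\eqref{eq:groups} gives
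\[
 \rho_\Gamma^2\le\tfrac32\|\tilde E_\Gamma\|_F^2,\qquad
 \|P_\Gamma\tilde B_\Gamma\|_2^2\le2\sigma_{R+1}(\Phi_\Gamma)^2\le3\sigma_{R+1}(\tilde B_\Gamma)^2\le\frac{3\|\tilde E_\Gamma\|_F^2}{R-r}.
\]
By~\eqref{eq:EY} and the choice of $R$, a clean group satisfies
\[
 \|P_\Gamma\tilde B_\Gamma\|_F^2\le\|P_\Gamma\tilde E_\Gamma\|_F^2+\tfrac12\eta^2\|\tilde E_\Gamma\|_F^2 .
\]
Now let $\Gamma$ be a merged group that is not clean. At least $t-s$ clean groups were left unchanged, and each has a residual of at least $\rho_\Gamma$. Averaging over them yields
\[
 \|P_\Gamma\tilde B_\Gamma\|_F^2\le2\rho_\Gamma^2\le\frac{3\|\tilde E\|_F^2}{t-s}\le\frac{\eta^2}{2s}\|\tilde E\|_F^2 .
\]

Let $P$ be the block diagonal projector that equals $P_\Gamma$ on the merged groups and zero elsewhere. Summing over the merged groups, we obtain $\|P\tilde B\|_F^2\le\|P\tilde E\|_F^2+\eta^2\|\tilde E\|_F^2$. Moreover, $a_j^2=a_{j-1}^2+\|PB\|_F^2$ and $e_j=\|(I-P)E\|_F$. The transposed form of Lemma~\ref{lem:step}, with $W=0$, gives
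\[
 a_j^2+e_j^2\le(1+4\eta)^2(a_{j-1}^2+e_{j-1}^2).
\]
In the last step, the squared error is $a_{D-1}^2+\|N\|_F^2\le(1+\eta^2)a_{D-1}^2$. With probability at least $1-2D\delta'=1-\delta$, the error is therefore at most $(1+4\eta)^D\|\mc E\|_F\le(1+\varepsilon)\|\mc E\|_F$.
\end{proof}

For $d=2$, the theorem shows that any $n\times n$ matrix that is the sum of a rank-$r$ matrix and an $s$-sparse matrix is recovered exactly, with probability $1-\delta$ and in polynomial time, from $(n+s)r^2\operatorname{polylog}(nrs/\delta)$ nonadaptive linear measurements. Here we count only the entries of the sketch. The DRMs $Y_j$ of this section contain $\Os((n+s)^2r^2)$ random numbers.

\section{Conclusions}

Outliers can be included in streaming TT approximation at a cost that is nearly linear in their number and polynomial in the order of the tensor. No incoherence is required, and the error is within a factor $1+\varepsilon$ of the benchmark, provided that the output may have more parameters. For tensors whose unfoldings have rank $r$ apart from $s$ rows, the sketch size $\Os(nr(r+s))$ is optimal up to the hidden factors once $d\ge2\lceil\log_n(r+s)\rceil+1$. The same sketch competes with sparse approximation in every periodic wavelet system of a given filter length.

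Several questions remain. The hidden powers of $d$ and $1/\varepsilon$ are large, and we have not tested the algorithms numerically or analyzed them in floating point arithmetic. For isolated outliers, our sketch sizes multiply $s$ by a power of $r$, which a parameter count does not require. Finally, we do not know whether the output can always be a plain sum of a TT and a sparse tensor, with polynomial running time and with rank and sparsity enlarged only by factors polynomial in $d$, $r$, $1/\varepsilon$ and logarithms.

\end{document}
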